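\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Convergence Conditions for Projected Subgradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study projected subgradient ascent for a continuous convex function
on a closed convex subset of a Hilbert space. We prove that all
accumulation points are first-order stationary as soon as the step
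sizes are nonsummable. The steps may vanish, grow without bound, or be
infinite, and the set need not be compact. Nonsummability is also
necessary. For every sequence of step sizes we determine the
worst-case rate up to absolute constants. We then characterize the
compact sets on which the method always terminates, and the compact
semialgebraic sets on which its iterates always converge. With bounded
steps, the latter are the polytopes and the sets of dimension at most
two.
\end{abstract}
\maketitle

\section{Introduction}

Let $\cH$ be a real Hilbert space, let $S\subseteq\cH$ be nonempty,
closed and convex, and let $f:\cH\to\rr$ be continuous and convex. A
basic method for the problem $\max_{x\in S}f(x)$ is projected
subgradient ascent (PGA),
\begin{equation}\label{eq:pga}
  x_{k+1}=P_S(x_k+\eta_kg_k),\qquad g_k\in\partial f(x_k),
\end{equation}
where $P_S$ is the orthogonal projection onto $S$. Felzenszwalb and
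Lee \cite[Theorem~3.14]{FL} proved that every accumulation point of PGA
is first-order stationary, provided that $S$ is compact and
$0<\liminf\eta_k\le\limsup\eta_k<\infty$.

Here we remove compactness and both bounds on the step sizes. The same
conclusion holds for all $\eta_k\in(0,\infty]$ such that
\begin{equation}\label{eq:ns}
  \sum_{k=0}^\infty\min\{1,\eta_k\}=\infty,
\end{equation}
and it can fail for every other sequence
(Theorem~\ref{thm:stationary} and Example~\ref{ex:necessary}). When
$f$ is weakly sequentially continuous and the iterates are bounded,
the theorem also covers weak accumulation points. It therefore applies
to balls in infinite dimensions.

We also quantify the benefit of large steps. Suppose $S$ has diameter
at most $D$ and $f(x_0)$ is within $\Delta$ of the optimal value. In
the worst case, the smallest Frank--Wolfe gap among the first $T$
iterates equals, up to absolute constants, the solution $\epsilon$ of
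\begin{equation}\label{eq:eps}
  \epsilon+\sum_{k=0}^{T-1}\min\Big\{\epsilon,\frac{\eta_k\epsilon^2}{D^2}\Big\}=\Delta .
\end{equation}
This holds for every choice of step sizes (Theorem~\ref{thm:rate}).

Stationarity of accumulation points leaves open whether the iterates
converge. We show that the answer, for arbitrary convex $f$, is
governed by the geometry of $S$. On a polyhedron, PGA reaches a
stationary point in finitely many steps unless $f(x_k)\to\infty$
(Theorem~\ref{thm:polyhedron}). Theorem~\ref{thm:termination}
identifies all compact convex subsets of $\cH$ on which PGA always
terminates. In the other direction, one curved $C^2$ piece of boundary
in dimension three or more allows PGA to oscillate forever, whatever
finite nonsummable step sizes are prescribed
(Theorem~\ref{thm:curved}). This leads to a classification of compact
semialgebraic sets (Theorem~\ref{thm:dichotomy}). For general compact
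sets we characterize termination but not convergence.

Gradient projection for concave minimization was studied earlier in
\cite{HPZ}, which treats accumulation points on compact, possibly
nonconvex, subsets of $\rr^n$ when the step sizes approach a limit.
The recent paper \cite{KKL} treats upper-$C^2$ objectives, with steps
selected by a line search or an adaptive rule. With infinite steps PGA
becomes a unit-step conditional gradient method \cite{FL}. For that
method an $O(1/T)$ bound on the gap is known \cite{JNRS,YS}, and so is
finite termination on polyhedra \cite{Man}. Our results extend both
facts to arbitrary nonsummable step sizes.

Convergence of the whole sequence is usually derived from the
Kurdyka--\L ojasiewicz inequality together with smoothness \cite{ABS},
or with smoothness and strong convexity \cite{AK}. Our convergence and
termination theorems assume only that $f$ is continuous and convex.
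Nonconvergent gradient trajectories are classical \cite{PdM,AMA}, and
\cite{BCP} constructs nonconvergent Frank--Wolfe iterates for convex
minimization. In Theorem~\ref{thm:curved} both the feasible set and
the step sizes are given in advance, and only the objective is
constructed.

\section{Stationarity for Arbitrary Step Sizes}

Write $\cM(c)=\argmax_{x\in S}\ip{c}{x}$, and let
$N_S(x)=\{c\in\cH:x\in\cM(c)\}$ be the normal cone at $x\in S$. The
symbols $\to$ and $\rightharpoonup$ stand for strong and weak
convergence. Accumulation points are limits of subsequences, and they
are strong unless we say otherwise. A point $x\in S$ is
\emph{first-order stationary}, or simply \emph{stationary}, if
$\partial f(x)\cap N_S(x)\neq\emptyset$.

\begin{defin}(Run of PGA)
A \emph{run} with step sizes $\eta_k\in(0,\infty]$ is a sequence
$\{x_k\}$ in $S$, together with subgradients $g_k\in\partial f(x_k)$,
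such that \eqref{eq:pga} holds when $\eta_k<\infty$. When
$\eta_k=\infty$ we require $\cM(g_k)\ne\emptyset$ and
$x_{k+1}=P_{\cM(g_k)}(x_k)$. The step sizes are \emph{nonsummable} if
they satisfy \eqref{eq:ns}.
\end{defin}

The rule for an infinite step is the limit of \eqref{eq:pga}, by
\cite[Theorem~2.7]{FL}. If all steps are finite, \eqref{eq:ns} is
equivalent to $\sum\eta_k=\infty$. With the convention $1/\infty=0$,
set
\[
  v_k=x_{k+1}-x_k,\qquad r_k=\frac{\|v_k\|}{\eta_k},\qquad
  \delta_k=\ip{g_k}{v_k},\qquad w_k=g_k-\frac{v_k}{\eta_k}.
\]
Then $w_k\in N_S(x_{k+1})$. For a finite step this inclusion is
equivalent to $x_{k+1}=P_S(x_k+\eta_kg_k)$.

For finite steps, the inequalities in part (a) of the next lemma
appear in \cite{FL}.

\begin{lem}\label{lem:step}
Every run has the following properties.
\begin{enumerate}[(a)]
\item $f(x_{k+1})-f(x_k)\ge\delta_k\ge r_k\|v_k\|$. In particular, if
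  $r_k>0$ then $\eta_k\le\delta_k/r_k^2$.
\item $\ip{g_k}{z-x_k}\le\delta_k+r_k\|z-x_k\|$ for all $z\in S$.
\item If $\delta_k=0$, then $x_{k+1}=x_k$ and $x_k$ is stationary.
\end{enumerate}
\end{lem}
\begin{proof}
Since $w_k\in N_S(x_{k+1})$, we have
$0\le\ip{w_k}{v_k}=\delta_k-r_k\|v_k\|$. This and the subgradient
inequality give (a). For (b), write
\[
  \ip{g_k}{z-x_k}=\ip{w_k}{z-x_{k+1}}+\ip{w_k}{v_k}+\ip{v_k/\eta_k}{z-x_k}.
\]
The three terms are at most $0$, $\delta_k$ and $r_k\|z-x_k\|$.

Now let $\delta_k=0$. If $\eta_k<\infty$, then $v_k=0$ by (a). If
$\eta_k=\infty$, then $x_k\in\cM(g_k)$, and again $v_k=0$. In both
cases $g_k=w_k\in N_S(x_k)$.
\end{proof}

\subsection{Accumulation Points}

The proof in \cite{FL} uses the upper bound on the steps to get
$v_k\to0$ and the lower bound to get $r_k\to0$.
Lemma~\ref{lem:step}(b) makes the first limit unnecessary. We obtain
the second along a suitable subsequence, by a trapping argument of the
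kind used for smooth descent methods in \cite{BT,AMA}.

\begin{thm}\label{thm:stationary}
Consider a run with nonsummable step sizes. Suppose that either
\begin{enumerate}[(a)]
\item $\bar x$ is an accumulation point of the run, or
\item the run is bounded, $f$ is weakly sequentially continuous, and
  $\bar x$ is a weak accumulation point.
\end{enumerate}
Then $\bar x$ is stationary. More precisely, some subsequence
converges to $\bar x$ in the corresponding sense and satisfies
$r_k\to0$ and $g_k\rightharpoonup g\in\partial f(\bar x)\cap N_S(\bar x)$.
\end{thm}
\begin{proof}
The values $f(x_k)$ are nondecreasing and a subsequence tends to
$f(\bar x)$. Hence $f(x_k)\to f(\bar x)$ and $\sum\delta_k<\infty$.

In case (a), let $|y|=\|y\|$. In case (b), let $e_1,e_2,\dots$ be an
orthonormal basis of the closed span of the iterates, which contains
$\bar x$, and let $|y|=\sum_i2^{-i}|\ip{y}{e_i}|$. In both cases
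$|y|\le\|y\|$, and a subsequence converges to $\bar x$ in the
corresponding sense if and only if $|x_k-\bar x|\to0$ along it.

We claim that $\liminf_k(|x_k-\bar x|+r_k)=0$. If not, there are
$\rho>0$ and $K$ such that $r_k\ge\rho$ whenever $k\ge K$ and
$|x_k-\bar x|<\rho$. For such $k$, Lemma~\ref{lem:step}(a) gives
$\|v_k\|\le\delta_k/\rho$. Choose $m\ge K$ with
\[
  |x_m-\bar x|<\rho/2\quad\text{and}\quad\sum_{k\ge m}\delta_k<\rho^2/2.
\]
If $|x_k-\bar x|<\rho$ for $m\le k\le j$, then
$|x_{j+1}-\bar x|<\rho/2+\sum_{k=m}^j\delta_k/\rho<\rho$. By induction,
$r_k\ge\rho$ for all $k\ge m$. Thus $\eta_k\le\delta_k/\rho^2$ for all
$k\ge m$, which contradicts \eqref{eq:ns} and proves the claim.

From now on, restrict $k$ to a subsequence with $|x_k-\bar x|\to0$ and
$r_k\to0$. If $u_k$ tends to zero, strongly in case (a) or weakly in
case (b), then
\[
  \ip{g_k}{u_k}\le f(x_k+u_k)-f(x_k)\to0.
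\]
If $\|g_k\|\to\infty$ along a further subsequence, the choice
$u_k=g_k/\|g_k\|^2$ gives a contradiction. So $\{g_k\}$ is bounded, and
we may assume $g_k\rightharpoonup g$. The choices
$u_k=\pm(x_k-\bar x)$ give $\ip{g_k}{x_k-\bar x}\to0$. Therefore
\[
  \ip{g_k}{z-x_k}\to\ip{g}{z-\bar x}\quad\text{for every }z\in\cH.
\]
Taking limits in $f(z)\ge f(x_k)+\ip{g_k}{z-x_k}$ shows that
$g\in\partial f(\bar x)$. Taking limits in Lemma~\ref{lem:step}(b)
shows that $g\in N_S(\bar x)$.
\end{proof}

Case (b) applies, for instance, when $S$ is bounded and $f$ is a
continuous convex function composed with a compact linear operator.
The next two examples show that neither nonsummability nor weak
continuity can be dropped.

\begin{example}\label{ex:necessary}
Let $S$ be the unit disc in $\rr^2$, let $f(s,t)=\frac12s^2+t^2$, and
let $x_0=(1,1)/\sqrt2$. The iterates stay on the unit circle, and step
$k$ multiplies the ratio $t/s$ by $1+(1+1/\eta_k)^{-1}$. If
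\eqref{eq:ns} fails, the product of these factors is finite. The run
then converges to a point with $s,t>0$, which is not stationary.
\end{example}

\begin{example}
Let $S$ be the unit ball of $L^2[0,1]$ and let $f=\max\{q,\ell\}$,
where
\[
  q(x)=\frac12\int_0^1s\,x(s)^2\,ds,\qquad
  \ell(x)=\frac1{10}\Big(1+\int_0^1x(s)\,ds\Big).
\]
Take $x_0\equiv1$ and $\eta_k=1$. Since $f(x_k)\ge1/4$ and
$\ell\le1/5$ on $S$, we have $f=q$ near every iterate. Thus $x_k$ is
the normalization of $(1+s)^k$, and $x_k\rightharpoonup0$. The origin
is not stationary, because $f=\ell$ near it and $N_S(0)=\{0\}$.
\end{example}

\subsection{The Worst-Case Rate}

When $S$ is bounded, we measure stationarity by the Frank--Wolfe gap
\[
  G_k=\sup_{z\in S}\,\ip{g_k}{z-x_k},
\]
which vanishes exactly when $g_k\in N_S(x_k)$.

\begin{thm}\label{thm:rate}
Fix $T\ge1$, $D,\Delta>0$ and $\eta_0,\dots,\eta_{T-1}\in(0,\infty]$,
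and let $\epsilon_T$ be the positive solution of \eqref{eq:eps}.
Consider instances with $\diam S\le D$ and $\sup_Sf-f(x_0)\le\Delta$.
\begin{enumerate}[(a)]
\item Every run on such an instance satisfies
  $\min_{k<T}G_k\le3\epsilon_T$.
\item There is such an instance in $\rr^4$, with $f$ differentiable at
  $x_0,\dots,x_{T-1}$, for which $\min_{k<T}G_k\ge\epsilon_T/90$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\epsilon=\frac13\min_{k<T}G_k$, which we may assume is
positive. Lemma~\ref{lem:step}(b) gives $3\epsilon\le\delta_k+Dr_k$.
So either $\delta_k\ge\frac32\epsilon$, or $r_k\ge\frac32\epsilon/D$
and then $\delta_k\ge\eta_kr_k^2\ge\frac94\eta_k\epsilon^2/D^2$. In
both cases $\min\{\epsilon,\eta_k\epsilon^2/D^2\}\le\frac23\delta_k$.
We also have $\sum_{k<T}\delta_k\le\Delta$ and, by convexity,
$3\epsilon\le G_0\le\Delta$. The left side of \eqref{eq:eps} is
therefore at most $\Delta$. It is increasing in $\epsilon$, so
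$\epsilon\le\epsilon_T$.

(b) Replacing $(S,f,\eta_k)$ by
$(\kappa S,f(\cdot/\kappa),\kappa^2\eta_k)$ scales the run by $\kappa$
and preserves the gaps. Hence we may assume $D=3$. Let
$S\subseteq\mathbb C^2=\rr^4$ be the product of two unit discs, so that
$\diam S<3$. Set $a=\epsilon_T/5$, $\omega=1/(2T)$, and
\[
  \gamma(t)=(e^{it},e^{i\omega t}),\qquad
  \nu(t)=a\,(e^{it},6\omega^{-2}e^{i\omega t}).
\]
Then $\cM(\nu(t))=\{\gamma(t)\}$, and both $\|\gamma'\|$ and
$\|\gamma''\|$ are at most $\sqrt5/2$.

For numbers $h_k\in(0,1)$ to be chosen, define $t_0=0$ and
\[
  t_{k+1}=t_k+h_k,\qquad x_k=\gamma(t_k),\qquad
  g_k=\nu(t_{k+1})+v_k/\eta_k .
\]
A step of size $\eta_k$ from $x_k$ in direction $g_k$ leads to
$x_{k+1}$, also when $\eta_k=\infty$. Let $q_k(s)=\ip{g_k}{\gamma(s)}$.
Since $\sin h\ge\frac56h$ on $[0,1]$,
\[
  q_k'(t_k)=a\sin h_k+\frac{6a\sin\omega h_k}{\omega}
  +\frac{\sin h_k+\omega\sin\omega h_k}{\eta_k}
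  \ \ge\ \frac56\Big(7a+\frac1{\eta_k}\Big)h_k .
\]
By the intermediate value theorem we can choose $h_k\in(0,1)$ with
$q_k'(t_k)=a$. Then $h_k/\eta_k\le\frac65a$, so both $r_k$ and
$r_k\|\gamma''\|$ are at most $\frac32a$. For $s\in[0,2T]$ we have
$\cos\omega(s-t_{k+1})\ge\frac12$, and hence
\[
  q_k''(s)=-a\cos(s-t_{k+1})-6a\cos\omega(s-t_{k+1})
  +\ip{v_k/\eta_k}{\gamma''(s)}\in[-9a,-a/2].
\]

Let $\ell_k(x)=at_k+\ip{g_k}{x-x_k}$ and $f=\max_{k<T}\ell_k$. Strict
concavity of $q_k$ gives $\ell_k(x_j)<at_j=\ell_j(x_j)$ for $j\ne k$.
Thus $f=\ell_j$ near $x_j$, so $\nabla f(x_j)=g_j$ and the points $x_k$
are the iterates of PGA. The lower bound on $q_k''$ gives
\[
  G_k\ge q_k(t_k+\tfrac19)-q_k(t_k)\ge\frac a9-\frac{9a}{2\cdot81}
  =\frac{\epsilon_T}{90}.
\]

It remains to bound $f$ on $S$. Concavity gives $\delta_k\le ah_k$, so
Lemma~\ref{lem:step}(b) yields
$\max_S\ell_k\le at_k+\delta_k+3r_k\le at_T+5a$. Also
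\[
  ah_k\le\min\{a,\tfrac65\eta_ka^2\}\le\min\{\epsilon_T,\eta_k\epsilon_T^2/9\}.
\]
Since $f(x_0)=0$, we conclude from \eqref{eq:eps} that
$\max_Sf-f(x_0)\le5a+\sum_{k<T}ah_k\le\Delta$.
\end{proof}

\begin{example}
For a constant step size $\eta$, the worst-case gap has order
\[
  \min\Big\{\Delta,\ \frac\Delta T+D\sqrt{\frac{\Delta}{\eta T}}\Big\}.
\]
For $\eta_k=(k+1)^p$, with $p>-1$, $D$ and $\Delta$ fixed, it has order
$T^{-\min\{1,(1+p)/2\}}$. Thus linearly growing steps already attain
the order $1/T$ of infinite steps, and no smaller power does.
\end{example}

\section{Convergence of the Iterates}

We now ask on which sets $S$ the whole sequence $\{x_k\}$ converges for
every convex objective. We begin with the stronger property of finite
termination.

\subsection{Finite Termination}

A run \emph{terminates} if it is eventually constant.
Lemma~\ref{lem:step}(a) and (c) give the following criterion.

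\begin{obs}\label{obs:terminate}
A run terminates if and only if $f(x_m)=\sup_kf(x_k)$ for some $m$. In
that case its final point is stationary.
\end{obs}

\begin{thm}\label{thm:polyhedron}
Let $S\subseteq\cH$ be an intersection of finitely many closed
half-spaces. Every run with nonsummable step sizes either terminates
or satisfies $f(x_k)\to\infty$.
\end{thm}
\begin{proof}
Suppose the run does not terminate and $f^*=\sup_kf(x_k)$ is finite.
Then $f(x_k)<f^*$ for all $k$, and $\sum\delta_k<\infty$.

The cone $N_S(x)$ depends only on which constraints are active at $x$.
So there is a $K$ such that every normal cone met by the run occurs
among $N_S(x_0),\dots,N_S(x_K)$. Let $\alpha=\frac12(f^*-f(x_K))$ and
$R=1+\max_{j\le K}\|x_j\|$. For each $k$ there is a $j\le K$ with
$w_k\in N_S(x_j)$, and hence $\ip{w_k}{x_k-x_j}\le0$. For large $k$ we
obtain
\begin{equation}\label{eq:slope}
  \alpha\le f(x_k)-f(x_j)\le\ip{g_k}{x_k-x_j}\le r_k\|x_k-x_j\|
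  \le r_k(R+\|x_k\|).
\end{equation}
It follows that
\[
  \log\frac{R+\|x_{k+1}\|}{R+\|x_k\|}\le\frac{\|v_k\|}{R+\|x_k\|}
  \le\frac{r_k\|v_k\|}{\alpha}\le\frac{\delta_k}{\alpha},
\]
so the run is bounded. By \eqref{eq:slope}, $r_k$ is eventually bounded
away from zero. Then $\eta_k\le\delta_k/r_k^2$ contradicts
\eqref{eq:ns}.
\end{proof}

For compact sets we can say exactly when termination is guaranteed.
The condition is a weak-topology relative of the sharpness assumptions
that give finite convergence for convex minimization in \cite{BF,Bui}.

\begin{defin}(Stable Faces)
A compact convex set $S\subseteq\cH$ has \emph{stable faces} if
$c_j\rightharpoonup c$ implies $\cM(c_j)\subseteq\cM(c)$ for all large
$j$.
\end{defin}

\begin{example}
Polytopes have stable faces. So does the closed convex hull of
$E=\{0,\pm p_1,\pm p_2,\dots\}$ whenever $p_i\to0$, which includes the
compact weighted $\ell_1$-balls in $\ell_2$. To see this, let
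$c_j\rightharpoonup c$, so that $c_j\to c$ uniformly on $S$. If $c$
vanishes on $S$, then $\cM(c)=S$. Otherwise the points of
$E\setminus\cM(c)$ fall short of the maximum of $c$ by a fixed positive
amount, so none of them lies in $\cM(c_j)$ for large $j$. Finally,
$\cM(c_j)$ is the closed convex hull of $E\cap\cM(c_j)$, by the
Krein--Milman theorem and Milman's converse.
\end{example}

\begin{obs}\label{obs:polytope}
Let $S\subseteq\rr^n$ be compact and convex with nonempty interior. If
finitely many supporting hyperplanes cover $\partial S$, then $S$ is a
polytope. In particular, this is the case if $S$ has stable faces.
\end{obs}
\begin{proof}
A segment from an interior point to a point $y\notin S$ crosses one of
the hyperplanes. So $S$ is the intersection of the corresponding
half-spaces. If $S$ has stable faces, each unit vector $c$ has a
neighborhood in which $\cM(c')\subseteq\cM(c)$. By compactness of the
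unit sphere, finitely many of the faces $\cM(c)$ cover $\partial S$.
\end{proof}

The next lemma turns any failure of stability into an infinite run.

\begin{lem}\label{lem:sparse}
Let $S$ be compact, let $c_j\rightharpoonup c$, and let
$y_j\in\cM(c_j)\setminus\cM(c)$ for all $j$. There are indices
$j_0<j_1<\cdots$ of alternating parity such that the points
$x_k=y_{j_k}$ are distinct and form a run, for some Lipschitz convex
$f$ and some finite step sizes $\eta_k\ge1$.
\end{lem}
\begin{proof}
Let $d(x)=\max_{z\in S}\ip{c}{z-x}$ and
$\theta_j=\max_{x,z\in S}|\ip{c_j-c}{z-x}|$. Compactness gives
$\theta_j\to0$, and the choice of $y_j$ gives $0<d(y_j)\le\theta_j$.
Choose the indices inductively, with alternating parity, so that
\[
  \theta_{j_{k+1}}\le\beta_k/4,\qquad\text{where }\beta_k=2^{-k-2}d(x_k).
\]
Then $d(x_k)$ is strictly decreasing, and $d(x_i)\le\beta_k/4$ for
$i>k$. Set
\[
  \lambda_k=2-2^{-k},\qquad \eta_k=1+\frac{2(\diam S)^2}{\beta_k},\qquad
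  g_k=\lambda_kc_{j_{k+1}}+\frac{v_k}{\eta_k}.
\]
Since $c_{j_{k+1}}\in N_S(x_{k+1})$, we have
$x_{k+1}=P_S(x_k+\eta_kg_k)$. Moreover,
$|\ip{g_k-\lambda_kc}{x-x_k}|\le\beta_k$ for $x\in S$.

Define $\ell_k(x)=-\lambda_{k+1}d(x_k)+\ip{g_k}{x-x_k}$. Using
$\ip{c}{x-x_k}=d(x_k)-d(x)$ and
$(\lambda_{k+1}-\lambda_k)d(x_k)=2\beta_k$, we get
\[
  \ell_k(x)\le-\lambda_kd(x)-\beta_k\qquad(x\in S).
\]
For $i<k$ this gives $\ell_k(x_i)<-\lambda_{i+1}d(x_i)=\ell_i(x_i)$. For
$i>k$ it gives $\ell_k(x_i)\le-\beta_k<-2d(x_i)\le\ell_i(x_i)$. The
vectors $g_k$ are bounded, so $f=\sup_k\ell_k$ is a Lipschitz convex
function. It satisfies $f(x_i)=\ell_i(x_i)$, and therefore
$g_i\in\partial f(x_i)$.
\end{proof}

\begin{thm}\label{thm:termination}
For a nonempty compact convex set $S\subseteq\cH$, the following are
equivalent.
\begin{enumerate}[(a)]
\item For every continuous convex $f$, every run with nonsummable step
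  sizes terminates.
\item $S$ has stable faces.
\end{enumerate}
If $S$ is finite-dimensional, they hold if and only if $S$ is a
polytope.
\end{thm}
\begin{proof}
Lemma~\ref{lem:sparse} shows that (a) implies (b). Assume (b), and
consider a run with nonsummable step sizes. It has an accumulation
point $\bar x$. Along the subsequence given by
Theorem~\ref{thm:stationary} we have $\|w_k-g_k\|=r_k\to0$, so
$w_k\rightharpoonup g$. Hence $x_{k+1}\in\cM(w_k)\subseteq\cM(g)$ for
some $k$. Since $g\in\partial f(\bar x)$,
\[
  f(x_{k+1})\ge f(\bar x)+\ip{g}{x_{k+1}-\bar x}\ge f(\bar x)=\sup_jf(x_j).
\]
The run terminates by Observation~\ref{obs:terminate}. The last
statement follows from Observation~\ref{obs:polytope}, applied in the
affine hull of $S$.
\end{proof}

\subsection{Planar Sets}

Suppose $S$ is finite-dimensional. Restricting $f$ to the affine hull
of $S$, and projecting each $g_k$ onto the parallel subspace, does not
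change a run. Conversely, a convex function on the affine hull extends
to $\cH$ by composition with the orthogonal projection. We may
therefore assume that $S$ has nonempty interior in $\rr^n$.

\begin{prop}\label{prop:plane}
Let $S$ be compact and convex with $\dim S\le2$. Every run with bounded
nonsummable step sizes converges to a stationary point.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:stationary}, it suffices to show that the set
$\Omega$ of accumulation points is a singleton. We may assume that the
run does not terminate. Then $f(x_k)<f^*$ for all $k$, where $f^*$ is
the common value of $f$ on $\Omega$. In particular, $\Omega$ contains
no iterate and no minimizer of $f$. An interior stationary point is a
minimizer, so $\Omega\subseteq\partial S$. Since
$\|v_k\|^2\le\eta_k\delta_k\to0$, the set $\Omega$ is connected, as in
\cite[Theorem~3.12]{FL}.

If $\Omega$ is not a singleton, then $n=2$ and $\Omega$ contains an arc
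of $\partial S$. Choose $\bar x\in\Omega$ with a neighborhood $W$ such
that $W\cap\partial S\subseteq\Omega$. Along the subsequence given by
Theorem~\ref{thm:stationary}, the point $x_{k+1}$ eventually lies in
$W\setminus\Omega$, and hence in the interior of $S$. Then $w_k=0$ and
$\|g_k\|=r_k\to0$. So $0\in\partial f(\bar x)$, and $\bar x$ minimizes
$f$. This is a contradiction.
\end{proof}

\begin{example}
The proposition fails for unbounded steps. Let $S\subseteq\rr^2$ be the
convex hull of the unit discs centered at $(\pm1,0)$. Apply
Lemma~\ref{lem:sparse} with
\[
  c=(0,1),\qquad c_j=\big((-1)^j\sin\tfrac1j,\ \cos\tfrac1j\big),\qquad
  y_j=\big((-1)^j,0\big)+c_j .
\]
The resulting run has exactly two accumulation points, $(\pm1,1)$. Thus
the upper bound on the steps cannot be dropped from the connectedness
result \cite[Theorem~3.12]{FL}, although it is not needed for
stationarity.
\end{example}

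\subsection{Curved Sets in Higher Dimensions}

The construction below has two parts. We first show that PGA can be
made to track any curve along which the supporting hyperplanes turn at
a definite rate. We then find such a curve that oscillates forever.

\begin{lem}\label{lem:track}
Let $S\subseteq\rr^n$ be closed and convex. Let $\gamma:[0,1)\to S$ be
bounded and $C^2$, and let $\nu:[0,1)\to\rr^n$ be $C^1$. Suppose that
$\nu(t)\in N_S(\gamma(t))$ and
\begin{equation}\label{eq:margin}
  \ip{\nu(t)}{\gamma(t)-\gamma(s)}\ge(t-s)^2\qquad(s,t\in[0,1)).
\end{equation}
Let $\{\eta_k\}$ be finite nonsummable step sizes. Then there are a
strictly increasing sequence $t_k\to1$, vectors $g_k$, and a continuous
function $\psi:[0,1]\to\rr$ such that, with $x_k=\gamma(t_k)$,
\begin{enumerate}[(a)]
\item $x_{k+1}=P_S(x_k+\eta_kg_k)$;
\item $g_k-\nu(t_k)\to0$ and
  $\max_{t_k\le s\le t_{k+1}}\|\gamma(s)-x_k\|\to0$;
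\item $\psi(s)\ge\psi(t_k)+\ip{g_k}{\gamma(s)-x_k}+\frac12(s-t_k)^2$ for
  all $s\in[0,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Adding \eqref{eq:margin} to the same inequality with $s$ and $t$
exchanged, and letting $s\to t$, gives $\ip{\nu'(t)}{\gamma'(t)}\ge2$.
In particular, $\gamma'$ never vanishes. Define
\[
  e(t,h,\eta)=\nu(t+h)-\nu(t)+\frac{\gamma(t+h)-\gamma(t)}{\eta}.
\]
There is a nondecreasing function $A(t)\ge2/(1-t)$ on $[0,1)$ such
that, for all $s,t\in[0,1)$, $0\le h\le1/A(t)$ and $\eta>0$,
\begin{gather}
  \|\gamma'(t)\|\le A(t),\qquad
  \|\gamma(s)-\gamma(t)-(s-t)\gamma'(t)\|\le A(t)(s-t)^2,\label{eq:A1}\\
  \|e(t,h,\eta)\|\le A(t)\Big(1+\frac1\eta\Big)h,\qquad
  \ip{e(t,h,\eta)}{\gamma'(t)}\ge\frac1{A(t)}\Big(1+\frac1\eta\Big)h.\label{eq:A2}
\end{gather}
Indeed, for each $\tau<1$ any sufficiently large constant works for all
$t\le\tau$. For \eqref{eq:A1}, use Taylor's theorem when
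$s\le(1+\tau)/2$ and boundedness of $\gamma$ otherwise. For
\eqref{eq:A2}, use uniform continuity of $\nu'$ and $\gamma'$ on
$[0,(1+\tau)/2]$, where $\ip{\nu'}{\gamma'}$ and $\|\gamma'\|^2$ are
bounded away from zero. We can thus take $A$ to be a nondecreasing step
function.

Let
\[
  p(t)=\frac14\int_t^1A(s)^{-3}\,ds,\qquad\psi(t)=\int_0^tp(s)\,ds.
\]
On $[0,1)$ the function $p$ is positive, decreasing and
$\frac14$-Lipschitz, and $p\le1/(4A^3)$.

Set $t_0=0$. Given $t_k$, write $A_k=A(t_k)$ and $p_k=p(t_k)$. The
function $h\mapsto\ip{e(t_k,h,\eta_k)}{\gamma'(t_k)}$ vanishes at $0$,
and it exceeds $p_k$ at $1/A_k$ by \eqref{eq:A2}. Choose
$h_k\in(0,1/A_k)$ where it equals $p_k$, and set
\[
  t_{k+1}=t_k+h_k<1,\qquad e_k=e(t_k,h_k,\eta_k),\qquad g_k=\nu(t_k)+e_k.
\]
Then $g_k-v_k/\eta_k=\nu(t_{k+1})\in N_S(x_{k+1})$, which proves (a).

From \eqref{eq:A1} and \eqref{eq:A2} we get
\begin{equation}\label{eq:h}
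  \frac{p_k}{A_k^2}\le\Big(1+\frac1{\eta_k}\Big)h_k\le A_kp_k,\qquad
  \|e_k\|\le A_k^2p_k\le\frac1{4A_k}.
\end{equation}
If $t_k\to\tau<1$, then $h_k\ge p(\tau)A(\tau)^{-2}\eta_k/(1+\eta_k)$,
and \eqref{eq:ns} gives $\sum h_k=\infty$, which is impossible. So
$t_k\to1$ and $A_k\to\infty$. For $s\in[t_k,t_{k+1}]$ we have
$\|\gamma(s)-x_k\|\le2A_kh_k\le1/(2A_k)$. Together with \eqref{eq:h},
this proves (b).

Finally, (c) follows by combining the three inequalities
\begin{align*}
  \psi(s)-\psi(t_k)&\ge p_k(s-t_k)-\tfrac18(s-t_k)^2,\\
  \ip{e_k}{\gamma(s)-x_k}&\le p_k(s-t_k)+\tfrac14(s-t_k)^2,\\
  \ip{\nu(t_k)}{\gamma(s)-x_k}&\le-(s-t_k)^2.
\end{align*}
The first holds because $p$ is $\frac14$-Lipschitz. The second follows
from the choice of $h_k$, \eqref{eq:A1} and \eqref{eq:h}. The third is
\eqref{eq:margin}.
\end{proof}

We want a differentiable objective, so that the oscillation cannot be
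attributed to a poor choice of subgradients. For this we use an
extension theorem of Azagra and Mudarra.

\begin{thm}[{\cite[Theorem~1.10]{AM}}]\label{thm:AM}
Let $C\subseteq\rr^n$ be compact, let $\phi:C\to\rr$, and let
$\Gamma:C\to\rr^n$ be continuous. Suppose that for all $x,z\in C$,
\[
  Q(x,z):=\phi(x)-\phi(z)-\ip{\Gamma(z)}{x-z}\ge0,
\]
and that $Q(x,z)=0$ implies $\Gamma(x)=\Gamma(z)$. Then there is a
convex $f\in C^1(\rr^n)$ with $f=\phi$ and $\nabla f=\Gamma$ on $C$.
\end{thm}

\begin{thm}\label{thm:curved}
Let $n\ge3$, and let $S\subseteq\rr^n$ be closed and convex with
nonempty interior. Suppose $\partial S$ is a $C^2$ hypersurface near
some point at which its second fundamental form is not zero. Then for
every sequence of finite nonsummable step sizes there are a convex
$f\in C^1(\rr^n)$ and a point $x_0\in S$ whose run is bounded and does
not converge.
\end{thm}
\begin{proof}
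We first construct the curve. After a rigid motion, a piece of
$\partial S$ is parametrized by $X(y)=(y,u(y))$, where $u$ is a convex
$C^2$ function on an open ball $U\subseteq\rr^{n-1}$ centered at $0$.
We may assume that $\nabla u(0)=0$, that $\partial_{11}u(0)>0$, that
$\|\nabla^2u\|\le L$ on $U$, and that $N_S(X(y))$ is the ray spanned by
$(\nabla u(y),-1)$. Let
\[
  B(y,y')=\ip{(\nabla u(y),-1)}{X(y)-X(y')}
  =u(y')-u(y)-\ip{\nabla u(y)}{y'-y}.
\]
If $y,y'\in\frac13U$, then $y''=y'-(\nabla u(y')-\nabla u(y))/L$ lies in
$U$, and Taylor's theorem gives
\begin{equation}\label{eq:coco}
  0\le B(y,y'')\le B(y,y')-\frac1{2L}\|\nabla u(y')-\nabla u(y)\|^2 .
\end{equation}

The map $\Phi(y)=(\partial_1u(y),y_2,\dots,y_{n-1})$ is a $C^1$
diffeomorphism near $0$. Because $n-1\ge2$, for small $\beta>0$ we can
define the $C^1$ curve
\[
  t\mapsto\Phi^{-1}\Big(\beta t,\ \beta\sin\frac1{1-t},\ 0,\dots,0\Big),
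  \qquad t\in(-1,1).
\]
It stays in a compact subset of $\frac13U$ and has no limit as $t\to1$.
The derivative of $\partial_1u$ along it is $\beta$. Smooth maps are
dense in the strong $C^1$ topology \cite[Chapter~2]{Hirsch}. Hence there
is a $C^\infty$ curve $y(t)$ that also stays in a compact subset of
$\frac13U$, has no limit as $t\to1$, and satisfies
$\frac{d}{dt}\partial_1u(y(t))\ge\beta/2$. Define a continuous normal
field $V$ on $X(U)$, and two curves on $[0,1)$, by
\[
  V(X(y))=\frac{8L}{\beta^2}(\nabla u(y),-1),\qquad
  \gamma(t)=X(y(t)),\qquad\nu(t)=V(\gamma(t)).
\]
Since $\|\nabla u(y(s))-\nabla u(y(t))\|\ge\frac\beta2|s-t|$, inequality
\eqref{eq:coco} implies \eqref{eq:margin}.

Now take $t_k$, $x_k$, $g_k$ and $\psi$ from Lemma~\ref{lem:track}. Let
$\Omega\subseteq X(U)$ be the set of accumulation points of $\gamma(t)$
as $t\to1$. It has more than one element. By part (b) of the lemma,
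$\Omega$ is also the set of accumulation points of $\{x_k\}$. It
remains to find a convex $C^1$ function with $\nabla f(x_k)=g_k$.

By \eqref{eq:margin}, the points $x_k$ are distinct and lie outside
$\Omega$. So they are isolated points of the compact set
$C=\{x_k\}\cup\Omega$. Define
\[
  \phi(x_k)=\psi(t_k),\quad\Gamma(x_k)=g_k,\qquad
  \phi(z)=\psi(1),\quad\Gamma(z)=V(z)\quad(z\in\Omega).
\]
The map $\Gamma$ is continuous because $g_k-V(x_k)\to0$. We check the
hypotheses of Theorem~\ref{thm:AM} for distinct $x,z\in C$.
\begin{enumerate}[(i)]
\item Let $z=x_k$. Then $Q(x,z)>0$ by Lemma~\ref{lem:track}(c), with
  $s=t_j$ if $x=x_j$, and with $s\to1$, $\gamma(s)\to x$ if
  $x\in\Omega$.
\item Let $z\in\Omega$ and $x=x_j$. Take $s=t_j$ in
  Lemma~\ref{lem:track}(c) and let $x_k\to z$ along a subsequence. This
  gives $Q(x,z)\ge\frac12(1-t_j)^2>0$.
\item Let $x,z\in\Omega$. Then $Q(x,z)=\ip{V(z)}{z-x}\ge0$. If equality
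  holds, then $V(z)\in N_S(x)$, so $V(z)$ is a multiple of $V(x)$. The
  two vectors have the same nonzero last coordinate, so they are equal.
\end{enumerate}
Theorem~\ref{thm:AM} now provides $f$, and Lemma~\ref{lem:track}(a)
shows that $\{x_k\}$ is its run from $x_0$.
\end{proof}

Only one nonzero principal curvature is needed. The theorem therefore
applies to circular cones and cylinders as well as to balls. For
semialgebraic sets it accounts for every case that is not polyhedral
or planar.

\begin{thm}\label{thm:dichotomy}
Let $S\subseteq\rr^n$ be nonempty, compact, convex and semialgebraic.
Fix finite nonsummable step sizes, and assume that they are bounded if
$\dim S\le2$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every convex $f:\rr^n\to\rr$, every run converges to a
  stationary point.
\item For every convex $f\in C^1(\rr^n)$, every run converges.
\item $S$ is a polytope or $\dim S\le2$.
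\end{enumerate}
\end{thm}
\begin{proof}
Clearly (a) implies (b). Theorem~\ref{thm:polyhedron} and
Proposition~\ref{prop:plane} show that (c) implies (a).

Assume (b) and $\dim S\ge3$. Passing to the affine hull, we may assume
that $S$ has nonempty interior. The semialgebraic set $\partial S$ is a
finite union of connected smooth submanifolds
\cite[Proposition~2.9.10]{BCR}. Those of dimension $n-1$ are open in
$\partial S$ by invariance of domain. Their union is dense in
$\partial S$, since the others have zero surface measure. By
Theorem~\ref{thm:curved}, the second fundamental form vanishes on each
of these hypersurfaces, so each lies in a supporting hyperplane of $S$.
By density these finitely many hyperplanes cover $\partial S$, and $S$
is a polytope by Observation~\ref{obs:polytope}.
\end{proof}

In particular, on a compact spectrahedron of dimension at least three
that is not a polytope, no prescribed sequence of finite nonsummable
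step sizes makes PGA converge for all convex objectives. The guarantees
of Theorems~\ref{thm:stationary} and~\ref{thm:rate} still hold there,
but convergence of the iterates requires an assumption on $f$.

\end{document}
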